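# A SHORT PROOF OF WELL-POSEDNESS FOR STATIONARY HAMILTON-JACOBI EQUATIONS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Ω be a bounded $C^1$ domain and let $H(x,s,p)$ be continuous and nondecreasing in $s$. We give short, self-contained proofs of the theorems of Capuzzo-Dolcetta and Lions on the state constraint problem for $u+H(x,u,\nabla u)=0$. Comparison holds if the subsolution is Lipschitz or if $H$ satisfies their uniform continuity conditions. A unique solution exists if $H$ is coercive on $\overline\Omega$, or is coercive near $\partial\Omega$ and satisfies their continuity condition in $x$.

Comparison is read off from a uniform limit on a fixed compact set, and existence from the infimum of the continuous supersolutions. The same tools prove their existence theorem under a condition involving a distance-like function. An example shows that uniqueness can fail under that condition.

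## I. INTRODUCTION

We study the equation

$$u+H(x,u,\nabla u)=0,\tag{1}$$

where Ω is a bounded open subset of $R^N$ with $C^1$ boundary and $H$ is continuous on $\overline\Omega\times R\times R^N$. A solution must be a viscosity subsolution in Ω and a viscosity supersolution on all of $\overline\Omega$. Soner [11] showed that this is the boundary condition satisfied by value functions of control problems whose trajectories must remain in $\overline\Omega$. Background on viscosity solutions may be found in [3, 5, 6].

For general Hamiltonians, the central result is the well-posedness theorem of Capuzzo-Dolcetta and Lions. It consists of a comparison principle [2, Theorem III.1] and an existence and uniqueness statement [2, Theorem IV.1]. We prove both in full, under the same numbers. The Cauchy problem and unbounded domains are not considered.

The standard proofs of comparison ([11], [2], [5, Theorem 7.9], [1, Chapter IV]) double the variables and shift the penalization inward. One treats interior maxima by the classical theorem, estimates the maximum points of the penalized function, and uses these estimates to keep the variable of the subsolution off the boundary. In [1, 5] a localizing term is also added.

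We keep Soner's shift, along a vector field $T$ as in [2]. However, we evaluate $T$ at the variable $y$ of the supersolution and take as the second variable $w=(x-y)/\varepsilon-T(y)$ instead of $x$. The penalized functions then live on one compact set, all competing points $x$ lie in Ω by construction, and the functions converge uniformly to $u(y)-v(y)-|w|^2$. This observation replaces all the steps just listed. Blow-ups at the boundary are used in a different way, for more general boundary conditions, in [7].

Existence is obtained in [2] from the theory in $R^N$ by penalization, or from the theory of the Dirichlet problem. When $H$ is coercive everywhere, Perron's method [8] applied to equi-Lipschitz subsolutions is already short; see [9, Theorem 2.1]. We apply Perron's method to supersolutions. A single inf-convolution then shows that their infimum is continuous up to the boundary, even if $H$ is coercive only near $\partial\Omega$. We need no approximate equations, semicontinuous envelopes or comparison theorem for this. Inf-convolution is classical [10], and the use of concave functions of the distance to absorb the dependence on $x$ goes back to the continuity estimates in [4] and [2, §§V, VI].

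§II fixes the notation. Comparison is proved in §III, and existence and uniqueness in §IV. In §V we deduce the other stationary existence theorem for bounded domains, [2, Theorem VI.1], and give the example of nonuniqueness.

## II. DEFINITIONS AND ELEMENTARY FACTS

We may assume Ω connected, since it has finitely many components and their closures are disjoint. For $\phi\in C(\overline\Omega)$ and $x\in\overline\Omega$, let $D^-\phi(x)$ be the set of $p\in R^N$ such that

$$\phi(z)\ge\phi(x)+p\cdot(z-x)-o(|z-x|)\quad\text{as }z\to x,\ z\in\overline\Omega,$$

and put $D^+\phi=-D^-(-\phi)$.

**Definition.** A function $v\in C(\overline\Omega)$ is a *supersolution at* $x$ if

$$v(x)+H(x,v(x),p)\ge0\quad\text{for all }p\in D^-v(x).\tag{2}$$

It is a *supersolution* if this holds at every $x\in\overline\Omega$. A function $u\in C(\overline\Omega)$ is a *subsolution* if $u(x)+H(x,u(x),p)\le0$ for all $x\in\Omega$ and $p\in D^+u(x)$. A *solution* is a function with both properties.

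If $\phi\le\psi$ near $x$ with equality at $x$, then $D^-\phi(x)\subset D^-\psi(x)$. This gives the following rule.

(M) *If $v$ is a supersolution and $\psi\in C(\overline\Omega)$ is a supersolution at every point where $\psi<v$, then $\min(v,\psi)$ is a supersolution.*

We also use the usual description by test functions [3]. If $p\in D^-\phi(x)$, there is $\chi\in C^1(R^N)$ with $\nabla\chi(x)=p$ which *touches $\phi$ strictly from below* at $x$. This means that $\chi(x)=\phi(x)$ and $\chi<\phi$ elsewhere on $\overline\Omega$. Indeed, bound the remainder above by $|z-x|\,\theta(|z-x|)$, with $\theta$ continuous, nondecreasing and $\theta(0)=0$, and take

$$\chi(z)=\phi(x)+p\cdot(z-x)-\int_0^{2|z-x|}\theta(t)\,dt-|z-x|^2 .$$

The same holds for $D^+$, with touching from above.

Throughout, Γ is a relatively open subset of $\overline\Omega$ containing $\partial\Omega$. Two properties of the domain are needed. First, there are $T\in C^1(R^N;R^N)$ and $c>0$ such that $\overline\Omega\cap\operatorname{supp}T\subset\Gamma$ and

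$$y+\varepsilon(T(y)+w)\in\Omega\quad\text{for }y\in\overline\Omega,\ |w|\le c,\ 0<\varepsilon\le c.\tag{3}$$

To see this, write $\Omega=\{\rho>0\}$ with $\rho\in C^1$ and $\nabla\rho\ne0$ on $\partial\Omega$. Smooth $\nabla\rho$ and cut it off to obtain $T$ with $T\cdot\nabla\rho>0$ on $\partial\Omega$. For small $c$, the function $\rho$ increases strictly along the segments in (3) that start near $\partial\Omega$. The other segments are too short to reach $\partial\Omega$.

Second, any $x,y\in\overline\Omega$ are joined by a shortest path in $\overline\Omega$. Its length $\delta(x,y)$ satisfies $|x-y|\le\delta(x,y)\le C|x-y|$, as on any bounded $C^1$ domain.

## III. COMPARISON RESULTS

A *local modulus* is a continuous function $\omega\ge0$ on $[0,\infty)^2$, nondecreasing in each variable, with $\omega(0,\cdot)=0$. The hypotheses of [2] are the following, where $\omega$ and $\mu$ are local moduli.

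(H1) $H(x,s,p)$ is nondecreasing in $s$.

(H2) $|H(x,s,p)-H(y,s,p)|\le\omega(|x-y|(1+|p|),|s|)$ for $x,y\in\overline\Omega$ and all $s,p$.

(H3) $|H(x,s,p)-H(x,s,q)|\le\mu(|p-q|,|s|)$ for $x\in\Gamma$ and all $s,p,q$.

**Theorem III.1.** *Assume* (H1) *and let $f\in C(\overline\Omega)$. Let $u$ be a subsolution of* (1) *and let $v$ be a supersolution of $v+H(x,v,\nabla v)+f=0$. Suppose that one of the following holds:*

(a) (H2) *and* (H3) *are satisfied;*

(b) *the sets $D^+u(x)$, $x\in\Omega$, are uniformly bounded, as they are when $u$ is Lipschitz;*

(c) (H2) *is satisfied and the sets $D^+u(x)$, $x\in\Gamma\cap\Omega$, are uniformly bounded.*

*Then*

$$\max_{\overline\Omega}(u-v)^+\le\max_{\overline\Omega}f^+.\tag{4}$$

*Remark.* Cases (a) and (b) contain [2, Theorem III.1]. Case (c) is what we shall need when $H$ is coercive only near $\partial\Omega$.

The proof rests on a lemma in which the equation plays no part.

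**Lemma III.1.** *Let $u,v\in C(\overline\Omega)$ and $m=\max_{\overline\Omega}(u-v)$. For all small $\varepsilon>0$ there are $x\in\Omega$, $y\in\overline\Omega$, $p\in D^+u(x)$ and $q\in D^-v(y)$, depending on $\varepsilon$, such that*

$$u(x)-v(y)\to m,\qquad|x-y|(1+|p|)\to0,\qquad p-q\to0\qquad\text{as }\varepsilon\to0.\tag{5}$$

*Moreover $p=q$ unless both $x$ and $y$ lie in* Γ.

*Proof.* On the compact set $\overline\Omega\times\{|w|\le c\}$ consider

$$\Phi_\varepsilon(y,w)=u\big(y+\varepsilon(T(y)+w)\big)-v(y)-|w|^2 .$$

Let $(y,w)$ be a maximum point. The point $x=y+\varepsilon(T(y)+w)$ lies in Ω by (3). The functions $\Phi_\varepsilon$ converge uniformly to $u(y)-v(y)-|w|^2$. Hence $w\to0$ and $u(x)-v(y)\to m$.

In particular $|w|<c$ for small $\varepsilon$, so $(x,y)$ is a local maximum point on $\Omega\times\overline\Omega$ of

$$u(x)-v(y)-\Big|\frac{x-y}\varepsilon-T(y)\Big|^2 .$$

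Varying $x$ and $y$ separately gives

$$p=\frac{2w}\varepsilon\in D^+u(x),\qquad q=p+2\,\nabla T(y)^{\mathsf T}w\in D^-v(y).$$

Since $|x-y|=O(\varepsilon)$ and $w\to0$, we obtain (5). If $p\ne q$, then $y$ lies in the compact subset $\overline\Omega\cap\operatorname{supp}T$ of Γ, and so $x\in\Gamma$ for small $\varepsilon$. □

*Proof of Theorem* III.1. We may assume $m>0$. Take $x,y,p,q$ from the lemma and put $s=u(x)$. For small $\varepsilon$ we have $s>v(y)$, so the two viscosity inequalities and (H1) give

$$u(x)-v(y)\le f(y)+\big[H(y,s,q)-H(y,s,p)\big]+\big[H(y,s,p)-H(x,s,p)\big].$$

It suffices to show that both brackets tend to 0 along some sequence $\varepsilon\to0$. If $p$ is bounded along a sequence, as it is in case (b), this follows from (5) and the continuity of $H$.

Otherwise $|p|\to\infty$ and we are in case (a) or (c). The second bracket tends to 0 by (H2). In case (a) the first tends to 0 by (H3), since $p=q$ or $y\in\Gamma$. In case (c) it vanishes for small $\varepsilon$, since $x\notin\Gamma$. □

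## IV. EXISTENCE FOR COERCIVE HAMILTONIANS

The coercivity condition is

$$H(x,s,p)\to+\infty\ \text{ as }|p|\to\infty,\quad\text{uniformly for }x\in\Gamma,\ s\ge-R,\ \text{ for each }R\ge0.\tag{6}$$

**Theorem IV.1.** *Assume* (H1) *and* (6), *and suppose that either $\Gamma=\overline\Omega$ or* (H2) *holds. Then* (1) *has exactly one solution $u\in C(\overline\Omega)$.*

*Remark.* The two alternatives are the conditions "(34)" and "(35) and (H2)" of [2, Theorem IV.1].

We first isolate the form of Perron's method to be used. Assume (H1), and suppose $M\ge0$ is such that

$$|H(x,0,0)|\le M\text{ on }\overline\Omega,\quad\text{and the constant }M\text{ is a supersolution.}\tag{7}$$

Let $\mathcal S$ be the set of supersolutions $v\le M$. Every $v\in\mathcal S$ satisfies $|v|\le M$. Indeed, at a point $y$ where $v$ has a negative minimum, (2) gives $0\le v(y)+H(y,0,0)$.

**Proposition IV.1.** *Assume* (H1) *and* (7). *Suppose that for arbitrarily small $\sigma\ge0$ there is $G\in C(\overline\Omega\times\overline\Omega)$, vanishing on the diagonal, with the following property. For every $v\in\mathcal S$, the function*

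$$\psi(x)=\sigma+\min_{y\in\overline\Omega}\,[\,v(y)+G(x,y)\,]\tag{8}$$

*is a supersolution at each point where $\psi<v$. Then $u=\inf\mathcal S$ is a solution, and it lies below every supersolution.*

*Proof.* If $v$ is any supersolution, then $\min(v,M)\in\mathcal S$ by (M), so $u\le v$.

*Continuity.* For $v\in\mathcal S$, rule (M) gives $\min(v,\psi)\in\mathcal S$. Thus $u(x)\le\sigma+v(y)+G(x,y)$ for all $x,y$. Taking the infimum over $v$ yields $u(x)-u(y)\le\sigma+G(x,y)$. As $\sigma$ is arbitrarily small, $u\in C(\overline\Omega)$.

*Supersolution property.* Let $\chi\in C^1$ touch $u$ strictly from below at $z\in\overline\Omega$. Choose $v_n\in\mathcal S$ with $v_n(z)\to u(z)$, and let $x_n$ minimize $v_n-\chi$ on $\overline\Omega$. Then

$$0\le(u-\chi)(x_n)\le(v_n-\chi)(x_n)\le v_n(z)-u(z)\to0 .$$

Hence $x_n\to z$ and $v_n(x_n)\to u(z)$. Passing to the limit in (2) for $v_n$, with $p=\nabla\chi(x_n)$, shows that $u\in\mathcal S$.

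*Subsolution property.* Let $\chi\in C^1$ touch $u$ strictly from above at $z\in\Omega$, and suppose that $u(z)+H(z,u(z),\nabla\chi(z))>0$. As $\eta\downarrow0$ the set $\{\chi-\eta<u\}$ shrinks to $\{z\}$. For small $\eta$ it therefore lies in Ω, and $\chi-\eta$ is a classical supersolution on it. By (M), $\min(u,\chi-\eta)\in\mathcal S$. This function is smaller than $u$ at $z$, a contradiction. □

Our kernels $G$ are built from one function. Given $L>0$ and $\gamma>0$, put

$$g(t)=Lt+\gamma\log(1+kt),\qquad k=\gamma^{-1}e^{2M/\gamma}.\tag{9}$$

Then $g$ is concave, $g(0)=0$ and $g'\ge L$. Since $tg'(t)\le Lt+\gamma$, we also have

$$g(t)\le2M\quad\Longrightarrow\quad t\le\gamma\ \text{ and }\ t(1+g'(t))\le(L+2)\gamma.\tag{10}$$

*Proof of Theorem* IV.1. By (6), the superdifferentials of any solution are uniformly bounded over $\Gamma\cap\Omega$. Uniqueness therefore follows from case (b) or (c) of Theorem III.1.

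For existence, use (6) to choose $M$ with $|H(x,0,0)|\le M$ on $\overline\Omega$ and $H(x,0,p)\ge-M$ on $\partial\Omega\times R^N$. Then (7) holds by (H1). Next choose $L>0$ so that

$$H(x,-M,p)\ge M\quad\text{for }x\in\Gamma,\ |p|\ge L.\tag{11}$$

Let $0<\gamma<\operatorname{dist}(\overline\Omega\setminus\Gamma,\partial\Omega)$, which is no restriction if $\Gamma=\overline\Omega$. Take $G=g\circ\delta$. Put $\sigma=0$ if $\Gamma=\overline\Omega$, and $\sigma=\omega((L+2)\gamma,M)$ otherwise, so that $\sigma\to0$ as $\gamma\to0$.

We check the hypothesis of Proposition IV.1. Let $v\in\mathcal S$, $\psi(x)<v(x)$ and $p\in D^-\psi(x)$. Let $y$ attain the minimum in (8), and set $t=\delta(x,y)$. From $\sigma+v(y)+g(t)<v(x)$ we get $t>0$ and $g(t)\le2M$. Also $\psi(x)\ge\sigma+v(y)\ge-M$.

Suppose first that $x\in\Gamma$. Let $x_h$ be the point at arclength $h$ from $x$ on a shortest path to $y$. Then

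$$-|p|h-o(h)\le\psi(x_h)-\psi(x)\le g(t-h)-g(t)\le-Lh .$$

So $|p|\ge L$, and $\psi(x)+H(x,\psi(x),p)\ge0$ by (11) and (H1).

Suppose now that $x\notin\Gamma$, so that (H2) is available. Since $t\le\gamma$, the segment $[x,y]$ lies in Ω, and $\delta$ is the Euclidean distance near $(x,y)$. For small $h\in R^N$, use first $y+h$ and then $y$ as competitors in (8) at the point $x+h$:

$$\psi(x+h)-\psi(x)\le v(y+h)-v(y),\qquad\psi(x+h)-\psi(x)\le g(|x+h-y|)-g(t).$$

The first inequality gives $p\in D^-v(y)$, and the second gives $|p|=g'(t)$. By (H1), (H2) and (10),

$$\psi(x)+H(x,\psi(x),p)\ge\sigma+v(y)+H(x,v(y),p)\ge v(y)+H(y,v(y),p)\ge0 .$$

Proposition IV.1 now provides the solution. □

## V. EXISTENCE WITHOUT COERCIVITY

In [2, §§V, VI] coercivity is replaced by the following condition, which we write in terms of subdifferentials relative to $\overline\Omega\times\overline\Omega$.

(H5) There are a Lipschitz function $d$ on $\overline\Omega\times\overline\Omega$ with $d(x,y)\ge|x-y|$ and $d(x,x)=0$, a local modulus $\omega$, and $L\ge1$ such that

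$$H(x,s,p)\ge H(y,s,a)-\omega((1+\lambda)|x-y|,|s|)$$

whenever $\lambda\ge L$, $s\in R$, $(x,y)\in\overline\Omega\times\Omega$ and $(p,-a)\in D^-(\lambda d)(x,y)$.

**Theorem V.1** ([2, Theorem VI.1]). *Assume* (H1) *and* (H5). *Then* (1) *has a solution which lies below every supersolution.*

Condition (H5) says nothing about $y\in\partial\Omega$, while the minimum in (8) may be attained there. Lemma III.1 removes this difficulty.

**Lemma V.1.** *Assume* (H5). *Let $g\in C^1([0,\infty))$ be concave with $g(0)=0$ and $g'\ge L$, and put $G=g\circ d$. Define $\psi$ by* (8) *for some $v\in C(\overline\Omega)$ and $\sigma\ge0$, and let $p\in D^-\psi(x)$. Then there are a minimizer $y$ in* (8) *and a vector $a$ with $|a|\le\operatorname{Lip}G$ such that, with $t=d(x,y)$,*

$$H(x,s,p)\ge H(y,s,a)-\omega\big(t(1+g'(t)),|s|\big)\quad\text{for all }s\in R.\tag{12}$$

*Moreover $(y,a)$ is a limit of pairs $(y_n,q_n)$ with $q_n\in D^-v(y_n)$.*

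*Proof.* We may take $\sigma=0$. Let $\chi$ touch $\psi$ strictly from below at $x$, with $\nabla\chi(x)=p$, and set

$$U(z)=\max_{\xi\in\overline\Omega}\,[\chi(\xi)-G(\xi,z)].$$

Then $\operatorname{Lip}U\le\operatorname{Lip}G$ and $\max(U-v)=\max(\chi-\psi)=0$. Lemma III.1 gives $z_n\in\Omega$, $y_n\in\overline\Omega$, $a_n\in D^+U(z_n)$ and $q_n\in D^-v(y_n)$ such that $z_n-y_n$, $a_n-q_n$ and $U(z_n)-v(y_n)$ tend to 0. Note that $|a_n|\le\operatorname{Lip}G$.

Let $\xi_n$ attain the maximum defining $U(z_n)$, and put $t_n=d(\xi_n,z_n)$ and $\lambda_n=g'(t_n)$. By concavity,

$$\chi(\xi)-U(z)\le G(\xi,z)\le g(t_n)+\lambda_n\big(d(\xi,z)-t_n\big),$$

with equality throughout at $(\xi_n,z_n)$. Thus $(\nabla\chi(\xi_n),-a_n)\in D^-(\lambda_nd)(\xi_n,z_n)$, and (H5) gives

$$H(\xi_n,s,\nabla\chi(\xi_n))\ge H(z_n,s,a_n)-\omega\big(t_n(1+g'(t_n)),|s|\big).$$

Along a subsequence $(\xi_n,z_n,a_n)\to(\bar\xi,y,a)$, and then $\chi(\bar\xi)=v(y)+G(\bar\xi,y)\ge\psi(\bar\xi)$. Since the touching is strict, $\bar\xi=x$ and $y$ is a minimizer. Letting $n\to\infty$ gives (12). □

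*Proof of Theorem* V.1. Let $M$ be the maximum of $|H(x,0,a)|$ over $x\in\overline\Omega$ and $|a|\le L\operatorname{Lip}d$. Apply the lemma with $v=0$, $\sigma=0$ and $g(t)=Lt$. Here $\psi=0$ and $y=x$, so (12) gives $H(x,0,p)\ge-M$ for every subgradient $p$ of a constant function at $x$. By (H1), this proves (7).

Now take $g$ from (9), $G=g\circ d$ and $\sigma=\omega((L+2)\gamma,M)$. Let $v\in\mathcal S$, $\psi(x)<v(x)$ and $p\in D^-\psi(x)$, and take $y,a,t$ from the lemma. As before, $g(t)\le2M$. By (H1), (12) and (10),

$$\psi(x)+H(x,\psi(x),p)\ge\sigma+v(y)+H(x,v(y),p)\ge v(y)+H(y,v(y),a).$$

The right side is nonnegative, by (2) at $(y_n,q_n)$ and continuity. So Proposition IV.1 applies. □

**Example V.1.** Let $\Omega=(0,1)$ and $H(x,s,p)=2\sqrt x\,p$. Conditions (H1) and (H3) clearly hold.

Condition (H5) holds with $d(x,y)=|x-y|$. Indeed, let $(p,-a)\in D^-(\lambda d)(x,y)$ with $y\in\Omega$. Then $a(x-y)\ge0$. Also $p=a$ if $x\in\Omega$, $p\ge a$ if $x=1$, and $H$ vanishes if $x=0$. In every case

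$$H(x,s,p)-H(y,s,a)\ge2(\sqrt x-\sqrt y)\,a\ge0 .$$

Nevertheless, all the functions

$$u_C(x)=Ce^{-\sqrt x},\qquad C\ge0,$$

are solutions. They satisfy (1) classically on $(0,1]$. At $x=1$, (2) holds because $D^-u_C(1)=[u_C'(1),\infty)$ and $H$ increases with $p$. At $x=0$, (2) reduces to $C\ge0$.

*Remarks.* (i) Uniqueness can therefore fail in Theorem V.1. For the stationary problem, this answers the question in Remark (i) following [2, Theorem VI.2].

(ii) The pair $u=u_1$, $v=0$ shows that in case (b) of Theorem III.1 one cannot assume that $v$ is Lipschitz instead of $u$; compare Remark (ii) following [2, Theorem III.1]. The example violates (H2), so it does not decide whether (H1), (H2) and a Lipschitz supersolution suffice.
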